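# Adding Chains Can Make Pop-SAMC Exponentially Slower

Claude

*Autonomous unpublished manuscript*

## Abstract

The double-parallel method of Liang (2016) samples each subset posterior with Pop-SAMC, in which $\kappa$ chains share one vector of adaptive weights. A limit theorem says that such a population beats a single chain. We show that the finite-time comparison can go the other way by an exponential factor.

Our targets are finite, with $m$ energy levels and two funnels, in each of which the energy moves as a birth–death chain. One funnel has negligible mass, and its share decreases geometrically with the level. It is left through a passage of sufficiently small probability $\gamma$, which can be inverse polynomial in $m$. For fixed $\kappa$, uniform desired frequencies and gains $t_0/t^\zeta$ with $1/2<\zeta<1$, we determine the convergence time up to constant factors when some chain starts in the negligible funnel.

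In an explicit example, (i) one chain needs order $m/\gamma$ iterations, (ii) $\kappa$ chains need order $2^{(1-1/\kappa)m}$ times as many, and (iii) for almost all of that time the log-weights are wrong by order $m$, although the pooled histogram is flat. Independent runs suffer no such slowdown.

## Motivation-I

Double-parallel computing (Liang, 2016; Xue and Liang, 2019) splits the data across machines and runs several chains on each machine. The second step faces the objection of Geyer (1992) that many short runs cannot replace a long one. Liang answers it with population stochastic approximation Monte Carlo (Pop-SAMC), and credits its advantage to the interaction between the chains.

The supporting result is due to Song, Wu and Liang (2014). Under their regularity conditions, with gains $a_t=t_0/t^\zeta$, the normalized weight error $(\theta_t-\theta^*)/\sqrt{a_t}$ has limit $N(0,\Sigma_1/\kappa)$, where $\Sigma_1$ is the single-chain covariance. At equal total cost, the population reduces the variance by the factor $\kappa^{1-\zeta}$.

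## Motivation-II

That theorem fixes the target and lets $t\to\infty$. SAMC is used mainly because it escapes from traps, which is a finite-time property. Can the comparison be improved to a finite-time guarantee, even one that loses a polynomial factor?

It cannot. A single chain must flatten the energy histogram alone, so it visits every level of the funnel it occupies. A population need only flatten the pooled histogram, and chains in different funnels do this by dividing the levels among themselves. A chain that has escaped can then take over the level of the exit and lock the others in.

## Strategy I: one adaptive chain

- Flat-histogram sampling: Wang and Landau (2001); SAMC (Liang, Liu and Carroll, 2007).
- Escape times: Fort et al. (2014) show, for a three-state model, that adaptation turns an exponential exit time into a polynomial one.
- Limitations: Dayal et al. (2004) find slow tunneling numerically even with exact weights.

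## Strategy II: several chains

- Algorithms and limit theorems with shared weights: Bornn et al. (2013); Song, Wu and Liang (2014); Deng et al. (2022).
- Two channels along one coordinate: Lelièvre and Minoukadeh (2011) prove convergence of the mean-field adaptive biasing force method. Our geometry is a discrete relative of theirs.
- Numerical evidence of diminishing returns from additional walkers: Belardinelli and Pereyra (2016); arXiv:2510.11562.

We know of no earlier proof that sharing weights can increase the number of parallel iterations exponentially. Our proof borrows two standard tools: averaging through the Poisson equation (Benveniste, Métivier and Priouret, 1990) and the classical hitting-time formula for birth–death chains. The forms we need are proved below.

## Pop-SAMC Algorithm

Let the target be proportional to $\psi>0$ on a space $\mathcal X$ with subregions $E_1,\dots,E_m$, which we call levels. The desired frequencies are $\pi=(1/m,\dots,1/m)$. Let $P_\theta$ be the Metropolis kernel with proposal $q$ and invariant density proportional to $\psi(x)e^{-\theta_i}$ on $E_i$. Iteration $t$ has two steps.

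1. (Sampling) Independently for $j=1,\dots,\kappa$, draw $x_t^{(j)}$ from $P_{\theta_{t-1}}(x_{t-1}^{(j)},\cdot)$.
2. (Updating) With $\mu_{t,i}$ the fraction of chains now in $E_i$, set
$$\theta_t=\theta_{t-1}+a_t(\mu_t-\pi).$$

Single-chain SAMC is the case $\kappa=1$. Weight vectors are normalized to have sum zero, and $\|\cdot\|$ is the maximum norm. The correct weights are $\theta_i^*=\log\psi(E_i)+\text{const}$.

## Theoretical Justification

Fix $K\ge1$ and $\zeta\in(1/2,1)$, and consider a sequence of problems with $m\to\infty$.

**A1** $\mathcal X$ is finite, $q$ is symmetric, and $\psi$ is constant on each level. The space is the disjoint union of two funnels $A$ and $B$, each meeting every level. Write $C_i=C\cap E_i$ for $C\in\{A,B\}$. A proposal within a funnel changes the level by at most one. For $x\in C_i$ and $|l-i|=1$, the probability $P_0(x,C_l)$ depends only on $(C,i,l)$ and is at least $m^{-K}$.

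**A2** Proposals between the funnels occur only between $A_b$ and $B_b$, for one level $b\ge m/K$. We have $q(x,A)=\gamma>0$ on $B_b$, and $q(\cdot,B)$ is constant on $A_b$.

**A3** The numbers $D_i=\log(|A_i|/|B_i|)$ satisfy $D_1\ge m/K$ and $1/K\le D_{i+1}-D_i\le K$.

**A4** $a_t=t_0/t^\zeta$ with $m^{-K}\le t_0\le m^K$, and $\|\theta_0\|\le m^K$.

By A3, $B$ is exponentially negligible at every level. Let $T$ be the first time at which all chains are in $A$, and put
$$\tau_\kappa=\frac m\gamma\exp\big\{(D_b-D_{\lceil m/\kappa\rceil})_+\big\},\qquad R=\frac{e^{D_b}}{m\gamma}.$$
The horizon $R$ is exponentially longer than $\tau_\kappa$, since $R/\tau_\kappa\ge e^{m/K}/m^2$.

**Theorem 1.** There is a constant $L=L(K,\zeta)$ with the following property. Suppose that A1–A4 hold, $\gamma\le m^{-L}$, and $\kappa\ge1$ is fixed. For any starting states, with probability tending to one,

(a) $\|\theta_t-\theta^*\|\le2m^{-2}$ whenever $2T+1/\gamma\le t\le R$;

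(b) $\|t^{-1}\sum_{n\le t}\mu_n-\pi\|\le m^{-2}$ whenever $t\ge1/\gamma$.

If at least one chain starts in $B$, then also

(c) $\log(T/\tau_\kappa)=O_p(1)$;

(d) $\|\theta_t-\theta^*\|\ge m/(3K\kappa)$ at all but $o_p(T)$ of the iterations $t<T$.

Note that $\tau_1=m/\gamma$. Time is counted in parallel iterations, so the population is not charged for its extra processors.

**Corollary 1.** Under the same conditions, run $\kappa$ independent single chains from any starting states, and average their weight vectors. With probability tending to one, the average is within $2m^{-2}$ of $\theta^*$ for all $m^2/\gamma\le t\le R$.

*Proof.* Apply (a) and (c) with one chain to each run. ∎

Whenever the limit theorem of Song, Wu and Liang applies, this average has the same limit $N(0,\Sigma_1/\kappa)$ as Pop-SAMC. So the asymptotic gain does not require interaction, while the slowdown is caused by it.

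## Theoretical Justification: Flat Weights

Throughout the proof, $m$ is large. "Polynomial" means at most $m^c$ with $c=c(K,\zeta)$. Constants in $O(\cdot)$ and $\asymp$ may also depend on $\kappa$.

Write
$$w_i^C=\psi(C_i),\qquad \delta_i^C=\log(w_{i+1}^C/w_i^C),\qquad d_i(\theta)=\theta_{i+1}-\theta_i .$$
Let $u_i^C(\theta)$ be the probability of a step from $C_i$ to $C_{i+1}$, and $v_i^C(\theta)$ that of the reverse step. Both depend on $\theta$ only through $d_i$. The first is nonincreasing in $d_i$, the second is nondecreasing, and their logarithms are 1-Lipschitz in $d_i$. Detailed balance, A1 and A3 give
$$u_i^C/v_i^C=e^{\delta_i^C-d_i},\qquad|\delta_i^C|\le K\log m,\qquad 0<\delta_i^A-\delta_i^B\le K.\tag{1}$$

With $Z_C(\theta)=\sum_iw_i^Ce^{-\theta_i}$, the equilibrium laws of the level in the two funnels are
$$\alpha_i(\theta)=w_i^Ae^{-\theta_i}/Z_A(\theta),\qquad\beta_i(\theta)=w_i^Be^{-\theta_i}/Z_B(\theta).$$
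Let $s_t$ be the fraction of chains in $B$ at time $t$. For $s\in\{0,1/\kappa,\dots,1\}$, put $h_s=(1-s)\alpha+s\beta$.

For $0<s<1$, define $z=z(s)$ and $\theta^{[s]}$ by
$$\frac1m\sum_i\frac1{1+e^{D_i-z}}=s,\qquad\theta_i^{[s]}=\log(w_i^A+e^zw_i^B)+\text{const}.\tag{2}$$
These are the correct weights for a different target, in which $B$ is inflated by $e^z$. Also let $\theta^{[0]}_i=\log w_i^A+\text{const}$ and $\theta^{[1]}_i=\log w_i^B+\text{const}$.

**Lemma 1.** For every $s$, we have $h_s(\theta^{[s]})=\pi$ and $\delta_i^B\le d_i(\theta^{[s]})\le\delta_i^A$. Moreover $\|\theta^{[0]}-\theta^*\|\le e^{-m/K}$. If $s>0$, then $\beta_i(\theta^{[s]})$ is nonincreasing in $i$, and
$$\|\theta^{[s]}-\theta^*\|\ge\frac{sm}{2K}-O(1),\qquad
\tau(s):=\frac1{\gamma\beta_b(\theta^{[s]})}\asymp\frac m\gamma e^{(D_b-D_{\lceil sm\rceil})_+}.$$

*Proof.* The cases $s=0,1$ follow directly from A3. Let $0<s<1$. At $\theta^{[s]}$, (2) gives
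$$s\beta_i=\frac1{m(1+e^{D_i-z})},\qquad(1-s)\alpha_i=\frac1{m(1+e^{z-D_i})}.\tag{3}$$
These add to $1/m$, and the first is decreasing in $i$. Also, $e^{d_i}$ is a weighted average of $e^{\delta_i^A}$ and $e^{\delta_i^B}$.

The sum in (2) differs from $\#\{i:D_i\le z\}$ by at most $\sum_ie^{-|D_i-z|}=O(1)$. Hence $z=D_{\lceil sm\rceil}+O(1)$, and (3) gives the order of $\tau(s)$.

Finally, $\theta_i^{[s]}-\theta_i^{[0]}=\log(1+e^{z-D_i})+\text{const}$. Its values at $i=1$ and $i=m$ differ by $D_{\lceil sm\rceil}-D_1+O(1)\ge sm/K-O(1)$. ∎

## Theoretical Justification: Averaging

The early gains are large and can create barriers inside a funnel, so we cannot assume that the chains mix. We use only the fact that crossings of an edge alternate in direction. Define
$$Y_t^{j,C,i}=u_i^C(\theta_t)\,1\{x_t^{(j)}\in C_i\}-v_i^C(\theta_t)\,1\{x_t^{(j)}\in C_{i+1}\}.$$

**Lemma 2.** Let $\varphi$ be bounded by $M$ and $M$-Lipschitz. If $\sigma^2=\sum_{t>t_1}a_t^2\le1$, then
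$$E\sup_{t_1\le n<n'}\Big|\sum_{t=n+1}^{n'}a_t\varphi(\theta_t)Y_t^{j,C,i}\Big|\le6M\sigma.$$

*Proof.* Let $\xi_{t+1}$ equal $1$ if chain $j$ moves from $C_i$ to $C_{i+1}$ at iteration $t+1$, equal $-1$ for the reverse move, and equal $0$ otherwise. Its conditional mean is $Y_t^{j,C,i}$.

The possible moves between the $2m$ sets $A_l,B_l$ form a tree. Hence every sum of consecutive $\xi$'s lies in $[-1,1]$. Since $\|\theta_{t+1}-\theta_t\|\le a_{t+1}$, summation by parts gives
$$\Big|\sum_{t=n+1}^{n'} a_t\varphi(\theta_t)\xi_{t+1}\Big|\le M(a_{n+1}+\sigma^2)\le2M\sigma.$$
The remainder is an increment of a martingale with total variance at most $M^2\sigma^2$. By Doob's inequality, its supremum has expectation at most $4M\sigma$. ∎

Lemmas 3 and 4 use $O(m^2)$ instances of Lemma 2. The functions $\varphi$ are deterministic, and their constants $M$ are polynomial and independent of $t_1$. Put $\epsilon=m^{-5}$. Since $\zeta>1/2$, we can choose a polynomial $t_1$ such that $\sigma\le\epsilon$ and, with probability tending to one, **all these suprema add to at most $\epsilon$**. Call this event $\mathcal G$.

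We will also use that every differentiable convex function $G$ satisfies
$$G(\theta_t)-G(\theta_{t-1})\le a_t\langle\nabla G(\theta_t),\mu_t-\pi\rangle.\tag{4}$$

**Lemma 3.** There are polynomial $Q$ and $t_2\ge t_1$ such that, on $\mathcal G$, $\|\theta_t\|\le Q$ for all $t$, and for all $t\ge t_2$,
$$\theta_t\in\Omega:=\Big\{\theta:\ \textstyle\sum_i\theta_i=0,\ \ \delta_i^B-3/m\le d_i(\theta)\le\delta_i^A+3/m\ \text{ for all }i<m\Big\}.$$

*Proof.* Fix $i$ and write $d(t)=d_i(\theta_t)$. Let $\Phi$ vanish to the left of $\delta_i^A+1/m$. Let its derivative rise linearly from $0$ to $1$ on $[\delta_i^A+1/m,\delta_i^A+2/m]$ and equal $1$ afterwards.

By (1),
$$1\{x_t^{(j)}\in C_{i+1}\}-1\{x_t^{(j)}\in C_i\}=-\frac{Y_t^{j,C,i}}{v_i^C(\theta_t)}-\big(1-e^{\delta_i^C-d(t)}\big)1\{x_t^{(j)}\in C_i\}.$$
Where $\Phi'>0$, we have $v_i^C\ge m^{-2K}$ and $1-e^{\delta_i^C-d_i}\ge1/(2m)$ for both funnels. Apply (4) to $\Phi(d_i)$, and Lemma 2 to $\varphi=\Phi'(d_i)/v_i^C$. For $t_1\le n<n'$ this gives
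$$\Phi(d(n'))-\Phi(d(n))\le\epsilon-\frac1{2m}\sum_{t=n+1}^{n'}a_t\Phi'(d(t))\mu_{t,i}.\tag{5}$$
The mirror inequality holds below $\delta_i^B$, with $u_i^C$ and $\mu_{t,i+1}$ in place of $v_i^C$ and $\mu_{t,i}$.

For $t\le t_1$ we have $\|\theta_t\|\le m^K+t_0t_1$. For later $t$, the two inequalities give $|d(t)|\le|d(t_1)|+K\log m+1$. This holds for every $i$, and the coordinates of $\theta_t$ add to zero. So some polynomial $Q\ge1$ bounds every $\|\theta_t\|$, as well as $\Phi(d(t_1))$ and its mirror counterpart.

Choose a polynomial $t_2$ with $\sum_{t_1<t\le t_2}a_t\ge7m^2Q$. The update rule gives
$$\sum_{t_1<t\le t_2}a_t\mu_{t,i}\ge7mQ-2Q.$$
If $d(t)\ge\delta_i^A+2/m$ held throughout $(t_1,t_2]$, then (5) would make $\Phi(d(t_2))$ negative. So $\Phi\le1/(2m)$ at some time in this interval. By (5), $\Phi\le1/(2m)+\epsilon$ ever after, which implies $d(t)\le\delta_i^A+3/m$. The lower bound is symmetric. ∎

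## Theoretical Justification: Tracking the Flat Weights

Call a time $t$ *settled* if, for some $n\ge t_2$, the fraction of chains in $B$ is constant on $(n,t]$ and $a_{n+1}+\dots+a_t\ge m^{19}$. Define
$$\Gamma_s=\{\theta:\ d_i(\theta)\ge d_i(\theta^{[s]})-3m^{-2}\ \text{ for all }i<m\}.$$
In $\Gamma_s$, climbing is essentially no easier than at $\theta^{[s]}$. Part (b) of the next lemma shows that the exit does not reopen while the weights readjust after an escape.

**Lemma 4.** The following hold on $\mathcal G$.

(a) At every settled time, $\|\theta_t-\theta^{[s_t]}\|\le m^{-2}$.

(b) If $n$ is settled, $s_n=s$, and $s_t<s$ for $n<t\le n'$, then $\theta_t\in\Gamma_s$ for $n\le t\le n'$.

*Proof.* Let $G$ be one of the convex functions
$$G^s(\theta)=\tfrac12\|\theta-\theta^{[s]}\|_2^2,\qquad G_i^s(\theta)=\tfrac12\big(d_i(\theta^{[s]})-d_i(\theta)\big)_+^2,$$
and put $g=\nabla G(\theta)$. Take $p=\alpha(\theta)$ if $C=A$, and $p=\beta(\theta)$ if $C=B$. Define
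$$\varphi_l^C=\frac1{u_l^C}\sum_{k\le l}\frac{p_k}{p_l}\big(g_k-\langle p,g\rangle\big)=-\frac1{u_l^C}\sum_{k>l}\frac{p_k}{p_l}\big(g_k-\langle p,g\rangle\big).$$

On the convex set $\Omega$ we have $\|\theta\|\le m^2$ and $u_l^C\ge m^{-2K}/e$. There we also have $\alpha_k\le e^3\alpha_l$ for $k\le l$, and $\beta_k\le e^3\beta_l$ for $k>l$. The logarithms of $p_k$ and $u_l^C$ are 2-Lipschitz in $\theta$. Using the first expression for $A$ and the second for $B$, we see that $\varphi_l^C$ is bounded and Lipschitz on $\Omega$ with polynomial constants. Extend it outside $\Omega$ with the same constants.

Detailed balance reads $p_lv_{l-1}^C=p_{l-1}u_{l-1}^C$. It follows that, for $\theta_t\in\Omega$ and chain $j$ in $C_k$,
$$\sum_l\varphi_l^C(\theta_t)Y_t^{j,C,l}=g_k-\langle p,g\rangle .$$
Average over the chains, and apply (4) and Lemmas 2 and 3. For $t_2\le n<n'$ we obtain
$$G(\theta_{n'})-G(\theta_n)\le\epsilon+\sum_{t=n+1}^{n'}a_t\langle\nabla G(\theta_t),h_{s_t}(\theta_t)-\pi\rangle.\tag{6}$$

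(a) Let $\theta\in\Omega$ and $g=\theta-\theta^{[s]}$. Differentiating along the segment gives
$$-\langle g,h_s(\theta)-\pi\rangle=\int_0^1\big[(1-s)\operatorname{Var}_{\alpha(\theta^{[s]}+yg)}g+s\operatorname{Var}_{\beta(\theta^{[s]}+yg)}g\big]\,dy.$$
For $y\le1/(4m^2)$, the integrand is at least $e^{-1}$ times its value at $y=0$.

Since $g$ has sum zero, some $i$ satisfies $|g_{i+1}-g_i|\ge m^{-3/2}\|g\|_2$. At $\theta^{[s]}$, one of $(1-s)\alpha_i$ and $s\beta_i$ is at least $1/(2m)$. The corresponding law $p$ has $p_{i+1}\ge e^{-K}p_i$, by (1) and Lemma 1. Also, $\operatorname{Var}_pg\ge p_ip_{i+1}(g_{i+1}-g_i)^2$. The integral is therefore at least a constant times $m^{-7}\|g\|_2^2$, and hence at least $m^{-8}G^s(\theta)$.

While $s_t=s$, (6) now gives
$$G^s(\theta_{n'})-G^s(\theta_n)\le\epsilon-m^{-8}\sum_{t=n+1}^{n'}a_tG^s(\theta_t).$$
Since $G^s\le2m^5$ on $\Omega$, it is at most $\epsilon$ at some time before the accumulated gain reaches $m^{19}$. It then stays at most $2\epsilon$. This proves (a).

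(b) We use induction on $t$; the case $t=n$ follows from (a). Suppose $\theta_{t-1}\in\Gamma_s$. Since $a_t\le m^{-2}$, the vector $g=\theta_t-\theta^{[s]}$ makes $g_i+4i/m^2$ nondecreasing in $i$.

The vector $h_{s_t}(\theta_t)$ is proportional to $\big((w_i^A+e^{z'}w_i^B)e^{-\theta_{t,i}}\big)_i$, where
$$e^{z'}=\frac{s_t}{1-s_t}\,\frac{Z_A(\theta_t)}{Z_B(\theta_t)}.$$
We claim that $z'\le z(s)$, with the convention $z(1)=\infty$.

Let $s<1$. The law $\alpha$ stochastically dominates $\beta$, because $\alpha_i/\beta_i$ is increasing. Thus
$$\frac{Z_A(\theta_t)/Z_B(\theta_t)}{Z_A(\theta^{[s]})/Z_B(\theta^{[s]})}=\frac{\sum_i\alpha_i(\theta^{[s]})e^{-g_i}}{\sum_i\beta_i(\theta^{[s]})e^{-g_i}}\le e^{4/m}.$$
By (3), $e^{z(s)}=\frac s{1-s}Z_A(\theta^{[s]})/Z_B(\theta^{[s]})$. Since $s_t\le(1-1/\kappa)s$, we get $e^{z'-z(s)}\le(1-1/\kappa)e^{4/m}<1$, which proves the claim.

The ratio $(w_{i+1}^A+e^zw_{i+1}^B)/(w_i^A+e^zw_i^B)$ decreases in $z$. Hence, whenever $d_i(\theta_t)<d_i(\theta^{[s]})$, coordinate $i+1$ of $h_{s_t}(\theta_t)$ is at least coordinate $i$. So the summand of (6) for $G_i^s$ is nonpositive at time $t$, as it was at the earlier induction steps. Therefore
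$$G_i^s(\theta_t)\le G_i^s(\theta_n)+\epsilon\le3m^{-4}$$
for every $i$, and $\theta_t\in\Gamma_s$. ∎

## Theoretical Justification: Exit Times

**Lemma 5.** Let $s>0$, and suppose that a given chain is in $B$ at a stopping time. The following bounds hold conditionally on the past, and uniformly in it.

(a) The expected number of further iterations until the chain enters $A$ or $\|\theta_t-\theta^{[s]}\|>m^{-2}$ is at most $2\tau(s)$.

(b) Fix $y>0$. The probability that the chain enters $A$ within $y\tau(s)$ iterations, using only weight vectors in $\Gamma_s$, is at most $Ky+o(1)$.

*Proof.* Direct the levels of $B$ toward $b$, and add a final edge from $b$ to $A$. Let $I_i$ be the set of levels whose route to $A$ contains $i$. At $\theta^{[s]}$, let $P(i,l)$ be the transition probabilities between levels of $B$, and let $r_i$ be the probability of the forward step from $i$. Thus $r_b=\gamma$.

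With $\beta=\beta(\theta^{[s]})$ and $\lambda=e^{\pm3/m^2}$, give the forward edge from $i$ the length
$$\ell_i=\frac1{\beta_ir_i}\sum_{l\in I_i}\beta_l\lambda^{2|l-i|+1}.$$
Detailed balance yields
$$\lambda^{-1}r_i\ell_i-\lambda\sum_{l\in I_i,\ |l-i|=1}P(i,l)\,\ell_l=1.\tag{7}$$
Let $V(i)$ be the length of the route from $i$ to $A$, and let $V=0$ on $A$.

We have $\ell_b=(1+o(1))\tau(s)$. For $i\ne b$ we have $r_i\ge m^{-2K}$. Since $\beta$ is nonincreasing,
$$\sum_{i\ne b}\ell_i\le2m^{2K+2}/\beta_b=o(\tau(s)),$$
provided $L>2K+2$. So $V=(1+o(1))\tau(s)$ uniformly on $B$.

(a) Take $\lambda=e^{3/m^2}$. While $\|\theta_t-\theta^{[s]}\|\le m^{-2}$, each step probability is within a factor $\lambda$ of its value at $\theta^{[s]}$. By (7), the expected decrease of $V$ is at least one per iteration. Optional stopping proves (a).

(b) Take $\lambda=e^{-3/m^2}$, carry out the construction on levels $1,\dots,b$ only, and set $V(i)=V(b)$ for $i>b$. Now $V=(1+o(1))\,\omega\tau(s)$ on $B$, where $\omega=\sum_{i\le b}\beta_i\ge b/m\ge1/K$.

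In $\Gamma_s$, upward probabilities are at most $\lambda^{-1}$ times their values at $\theta^{[s]}$, and downward probabilities are at least $\lambda$ times theirs. By (7), the expected decrease of $V$ is at most one per iteration.

Stop when the chain enters $A$, when the weights leave $\Gamma_s$, or after $\lfloor y\tau(s)\rfloor$ iterations. If $\eta$ is the probability of stopping in $A$, then
$$(1-\eta)\max_BV\ge\min_BV-y\tau(s).$$
This gives $\eta\le Ky+o(1)$. ∎

**Proof of Theorem 1.** Choose a polynomial $t_3$ with $\sum_{t_2<t\le t_3}a_t\ge m^{19}$. Take $L>2K+2$ so large that $\gamma t_3\to0$ and
$$ta_t\ge m^{20}Q\qquad\text{for all }t\ge1/\gamma.\tag{8}$$

Summation by parts in $\sum_{n\le t}(\mu_n-\pi)=\sum_{n\le t}(\theta_n-\theta_{n-1})/a_n$ bounds its norm by $2Q/a_t$ on $\mathcal G$. Together with (8), this proves (b).

By symmetry of $q$, a chain in $A$ enters $B$ with probability at most $\gamma e^{-D_b}$ per iteration. So with probability at least $1-\kappa/m$, no such return occurs by time $R$. The probability of an exit from $B$ by time $t_3$ is at most $\kappa\gamma t_3\to0$. Thus $t_3$ is settled with probability tending to one. In what follows we discard finitely many events of vanishing probability, including the complement of $\mathcal G$.

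Suppose that a stopping time $S$ is settled, with $s_S=s>0$ and $S=O_p(\tau(s))$. If some chain starts in $B$, this holds for $S=t_3$. Let $S'$ be the next time at which a chain changes funnel.

By Lemma 4(a), $\|\theta_t-\theta^{[s]}\|\le m^{-2}$ for $S\le t<S'$. Lemma 5(a) then gives $S'=O_p(\tau(s))=o_p(R)$, so the change is an exit from $B$. Lemma 5(b) gives
$$P\{S'-S\le y\tau(s)\}\le\kappa Ky+o(1).$$
Hence $\log(S'/\tau(s))=O_p(1)$. Given the past, the chains exit independently, each with probability $0$ or $\gamma$. So the probability of more than one exit at $S'$ is $O(\gamma)$.

Put $W=\lceil2m^{19}/a_{S'}\rceil$. Since $\tau(s)$ is at least of order $m/\gamma$, (8) applies at $S'$ and gives $W=o_p(S')=o_p(\tau(s))$. By Lemma 4(b), applied from time $S'-1$, the weights stay in $\Gamma_s$ up to time $S'+W$. Lemma 5(b), with $y\downarrow0$, shows that no further exit occurs in this window.

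The gains in the window add to at least $Wa_{2S'}\ge m^{19}$. Therefore $S'+W$ is settled, with fraction $s-1/\kappa$. If this fraction is positive, Lemma 1 gives $S'+W=O_p(\tau(s-1/\kappa))$, and we repeat the argument.

There are at most $\kappa$ stages. The last has $s=1/\kappa$ and ends at $T$. Since $\tau(1/\kappa)\asymp\tau_\kappa$, this proves (c).

The unsettled times before $T$ lie in $[0,t_3]$ or in one of the windows, so there are $o_p(T)$ of them. At all other times $t<T$,
$$\|\theta_t-\theta^{[s_t]}\|\le m^{-2},\qquad s_t\ge1/\kappa.\tag{9}$$
Lemma 1 now gives (d).

Finally, every time in $[2T+1/\gamma,R]$ is settled with $s_t=0$. This also holds when no chain starts in $B$. Lemmas 1 and 4(a) give (a). ∎

## Example 1

Let $N=m-1$. A state of $B$ is a row of $N$ coins, and $c(x)$ counts the heads. A state of $A$ is a row of $N$ dice, and $c(x)$ counts the dice showing more than two. Set
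$$\psi(x)=4^{-c(x)},\qquad E_i=\{x:c(x)=i-1\}.$$
Each funnel carries a product distribution, and each energy value has its own subregion.

With probability $1/2$, the proposal redraws one uniformly chosen coin or die. In addition, the all-heads state and each of the $4^N$ states of $A_m$ propose one another with probability $\gamma4^{-N}$. Otherwise the chain stays put.

Here $b=m$ and $D_i=(N+i-1)\log2$, so A1–A3 hold with $K=2$ for large $m$. Take $\gamma=m^{-L}$, any fixed $t_0>0$ and $\theta_0=0$, and start all chains at the all-tails state. By Theorem 1, $T$ has order
$$m^{L+1}\,2^{(1-1/\kappa)m}$$
in probability. Every added chain costs another exponential factor:

| Chains $\kappa$ | 1 | 2 | 3 | 10 |
|---|---|---|---|---|
| Order of $T/m^{L+1}$ | $1$ | $2^{m/2}$ | $2^{2m/3}$ | $2^{9m/10}$ |

The same orders hold if only one chain starts in $B$, and also if $\theta_0=\theta^*$.

The error affects inference. We have $\psi(A)=3^N$ and $\psi(B)=(5/4)^N$, so the law of $c(x)$ is within $o(1)$ of $\mathrm{Bin}(N,1/3)$ in total variation. SAMC estimates this law by normalizing $e^{\theta_{t,i}}$.

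Take $\kappa=2$. Then $e^{z(1/2)}\asymp2^{3N/2}$, and $2^{3N/2}(5/4)^N$ is exponentially larger than $3^N$. By (2) and (9), the estimate is within $o(1)$ of $\mathrm{Bin}(N,1/5)$ at all but $o_p(T)$ of the first $T$ iterations.

## Example 2

Fix an integer $\kappa_0\ge1$. In Example 1, move the passage to level $b=\lceil m/\kappa_0\rceil$, letting each pair in $A_b\times B_b$ propose one another with probability $\gamma/|A_b|$. The assumptions hold with $K=\max(2,\kappa_0)$. With $\gamma=m^{-L}$, the order of $T$ is
$$\begin{cases}m^{L+1},&\kappa\le\kappa_0,\\ m^{L+1}\,2^{(1/\kappa_0-1/\kappa)m},&\kappa>\kappa_0.\end{cases}$$
The change from polynomial to exponential time can therefore be placed at any prescribed population size.

## Discussion

- The asymptotic advantage of Pop-SAMC cannot be improved to a general finite-time guarantee, even with a loss subexponential in $m$. This does not contradict the limit theorem, in which $t\to\infty$ first.
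- The power used in double-parallel computing does not remove the effect. Replacing $\psi$ by $\psi^k$ only translates the weight vectors, so Theorem 1 applies whenever the translated $\theta_0$ satisfies A4.
- A flat pooled histogram does not certify convergence. Equation (3) suggests inspecting each chain's own histogram, since chains in different funnels occupy different energy ranges.
- The proof needs fixed $\kappa$, gains with $1/2<\zeta<1$, the birth–death structure in A1, and $\gamma\le m^{-L}$. We have not optimized $L$, and wide passages remain open.

## References

- Belardinelli, R. E. and Pereyra, V. D. (2016). On the non-convergence of the Wang–Landau algorithms with multiple random walkers. arXiv:1605.01609.
- Benveniste, A., Métivier, M. and Priouret, P. (1990). *Adaptive Algorithms and Stochastic Approximations*. Springer.
- Bornn, L., Jacob, P. E., Del Moral, P. and Doucet, A. (2013). An adaptive interacting Wang–Landau algorithm for automatic density exploration. *J. Comput. Graph. Statist.* 22.
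- Dayal, P. et al. (2004). Performance limitations of flat-histogram methods. *Phys. Rev. Lett.* 92.
- Deng, W., Liang, S., Hao, B., Lin, G. and Liang, F. (2022). Interacting contour stochastic gradient Langevin dynamics. *ICLR*.
- Fort, G., Jourdain, B., Kuhn, E., Lelièvre, T. and Stoltz, G. (2014). Efficiency of the Wang–Landau algorithm: a simple test case. *Appl. Math. Res. Express*.
- Geyer, C. J. (1992). Practical Markov chain Monte Carlo. *Statist. Sci.* 7.
- Lelièvre, T. and Minoukadeh, K. (2011). Long-time convergence of an adaptive biasing force method: the bi-channel case. *Arch. Ration. Mech. Anal.* 202.
- Liang, F. (2016). *Scalable Bayes via Double-Parallel Computing*. Slides, December 17.
- Liang, F., Liu, C. and Carroll, R. J. (2007). Stochastic approximation in Monte Carlo computation. *J. Amer. Statist. Assoc.* 102.
- *Optimal parallelisation strategies for flat histogram Monte Carlo sampling* (2025). arXiv:2510.11562.
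- Song, Q., Wu, M. and Liang, F. (2014). Weak convergence rates of population versus single-chain stochastic approximation MCMC algorithms. *Adv. Appl. Probab.* 46.
- Wang, F. and Landau, D. P. (2001). Efficient, multiple-range random walk algorithm to calculate the density of states. *Phys. Rev. Lett.* 86.
- Xue, J. and Liang, F. (2019). Double-parallel Monte Carlo for Bayesian analysis of big data. *Stat. Comput.* 29.
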